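\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Snp}{\mathcal{S}_n^+}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmi}{\lambda_{\mathrm{LMI}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sign}{sign}

\title{Optimal eigenvectors of tropical Kraus maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tropical Kraus maps are multivalued maps on tuples of positive semidefinite matrices, whose eigenvalues serve to bound the joint spectral radius. Gaubert and Stott proved that they have a positive definite eigenvector when a lifted set of matrices is irreducible. We show that every tropical Kraus map has a least eigenvalue, given by a Collatz--Wielandt formula, and that under their assumption this eigenvalue equals the optimal LMI bound, so that there is no relaxation gap. For an irreducible set of $n\times n$ matrices, the least eigenvalues on De Bruijn graphs converge to the squared joint spectral radius. In contrast, for invertible matrices, the eigenvalues given by their minimum volume selection do not depend on the order of the graph, and can be too large by a factor arbitrarily close to $n$. We also show that their iteration can fail to converge. We give an LMI-free scheme which, under their assumption and given a bound on the conditioning of an optimal eigenvector, finds an approximate eigenvector with a nearly optimal eigenvalue in an explicitly bounded number of steps.
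\end{abstract}

\maketitle

\section{INTRODUCTION}

\subsection{Piecewise quadratic approximation without semidefinite programming}

Suprema of quadratic forms can represent value functions of switched systems in dimensions where grids are out of reach. McEneaney used them for switched linear quadratic control~\cite{McE}. Ahmadi, Jungers, Parrilo and Roozbehani used them to bound the joint spectral radius~\cite{AJPR}. In the latter method, one attaches a quadratic form to each state of a graph and a linear matrix inequality (LMI) to each transition. On De Bruijn graphs of growing order, the resulting bounds converge to the joint spectral radius, but the semidefinite programs soon become very large.

Gaubert and Stott~\cite{GS} proposed to solve instead a non-linear eigenproblem $\lambda X\in T(X)$. The \emph{tropical Kraus map} $T$ takes minimal upper bounds in the L\"owner order, and it is multivalued because these are not unique. Their main theorem~\cite[Theorem~4 and Corollary~1]{GS} states that $T$ has a positive definite eigenvector if a certain lifted set of matrices is irreducible. It is obtained from Brouwer's theorem, after selecting the upper bound of minimum volume. They compute eigenvectors by a Krasnoselskii--Mann iteration, which is fast in their experiments.

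Two questions were left open in~\cite{GS}. The first is the size of the \emph{relaxation gap} between the eigenvalue and the LMI bound. The second is the convergence of the iteration. It was suggested there that a dynamic selection of upper bounds might help with both. In a later paper~\cite{GS2}, the same authors note that the convergence results of~\cite{GS,Thesis} need restrictive assumptions. They obtain a convergent hierarchy of eigenproblems and a convergent iteration for entrywise nonnegative matrices, by replacing $T$ with a monotone map on the orthant. Recent work on the L\"owner order~\cite{GK,HJPW} deals with the construction of a single minimal upper bound or maximal lower bound. We know of no earlier answer to the two questions for $T$ itself.

\subsection{Contribution}

Our main result, Theorem~\ref{th-main}, strengthens the existence theorem of~\cite{GS} in both its assumption and its conclusion. With no assumption at all, $T$ has a least eigenvalue $\lambda_*$, which is given by a Collatz--Wielandt formula and does not exceed the LMI bound. If the original set of matrices is irreducible, the eigenvector defines a norm, and $\lambda_*$ converges to the squared joint spectral radius along the De Bruijn graphs. If the lifted set is irreducible, the eigenvector is positive definite and $\lambda_*$ is \emph{equal} to the LMI bound. The proof uses duality and a selection of minimal upper bounds lying below the current point.

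The gain over the eigenvectors constructed in~\cite{GS} can be large. For invertible matrices, the eigenvalues of the minimum volume selection are the same on all De Bruijn graphs. They exceed the squared joint spectral radius by a factor of at most the dimension $n$, and this factor is sharp (Theorem~\ref{th-gap}).

We also address the computation. The iteration of~\cite{GS} can fail to converge in dimension two, with the minimum volume selection as well as with the trace selection (Theorem~\ref{th-cycle}). When the lifted set is irreducible, a restarted iteration with a dynamic selection reaches an approximate eigenvector from every positive definite initial point (Theorem~\ref{th-mann}). Given a bound on the conditioning of an optimal eigenvector, an initialization step makes the eigenvalue nearly optimal (Theorem~\ref{th-init} and Corollary~\ref{cor-algo}). No semidefinite program is solved.

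Sections~\ref{sec-sys} and~\ref{sec-mub} contain the background on switched systems and on the L\"owner order. Section~\ref{sec-kraus} establishes the existence of optimal eigenvectors and gives the iterative scheme. Section~\ref{sec-comp} makes the comparison with fixed selections.

\section{SWITCHED SYSTEMS AND THE LMI BOUND}\label{sec-sys}

\subsection{Notation}

We write $\Sn$ for the space of real symmetric $n\times n$ matrices, $\Snp$ for the positive semidefinite cone, and $\preceq$ for the L\"owner order. A tuple $X=(X_1,\dots,X_p)\in(\Sn)^p$ is identified with a block diagonal matrix. This defines the order, the trace, the determinant and the scalar product $\langle X,Y\rangle=\tr(XY)$ for tuples. The identity tuple is $\Id$, and $\|\cdot\|$ is the spectral norm. For $X,Y\succ0$, let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of $X^{-1}Y$. Hilbert's projective metric and Thompson's metric are
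\[
d_H(X,Y)=\log(\beta/\alpha),\qquad d_T(X,Y)=\max(\log\beta,-\log\alpha).
\]

\subsection{Bounds on the joint spectral radius}

Let $\Sigma=\{1,\dots,m\}$ and let $\A=\{A_\sigma\}_{\sigma\in\Sigma}$ be real $n\times n$ matrices. For a word $w=\sigma_1\dots\sigma_k$, put $A_w=A_{\sigma_1}\cdots A_{\sigma_k}$. The joint spectral radius is
\[
\rho(\A)=\lim_{k\to\infty}\max_{w\in\Sigma^k}\|A_w\|^{1/k}.
\]

We fix a set $\W$ of $p$ states and a map $(i,\sigma)\mapsto i\cdot\sigma$ from $\W\times\Sigma$ to $\W$. A \emph{transition} from $i$ to $j$ is a triple $e=(i,\sigma,j)$ with $i\cdot\sigma=j$. For such a transition and $X\in(\Sn)^p$, we set
\[
Q_e(X)=A_\sigma^\top X_iA_\sigma .
\]
The main example is the De Bruijn graph $D_d$, in which $\W=\Sigma^d$ and $(au)\cdot\sigma=u\sigma$ for $a\in\Sigma$ and $u\in\Sigma^{d-1}$. The graph $D_0$ has a single state.

For $\lambda\geq0$, consider the closed convex cone
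\[
K_\lambda=\{X\in(\Snp)^p\colon Q_e(X)\preceq\lambda X_j\text{ for all transitions }e=(i,\sigma,j)\}.
\]
For $X\succ0$, let $\Lambda(X)$ be the least $\lambda$ such that $X\in K_\lambda$. The \emph{LMI bound} of~\cite{AJPR} is
\[
\lmi=\inf_{X\succ0}\Lambda(X).
\]
If $X\in K_\lambda$ and $\sum_jX_j\succ0$, then $v_X(z)=\max_j(z^\top X_jz)^{1/2}$ is a norm satisfying $v_X(A_\sigma z)\leq\sqrt\lambda\,v_X(z)$, and so $\rho(\A)^2\leq\lambda$. In particular, $\rho(\A)^2\leq\lmi$.

A set of matrices is \emph{irreducible} if its only common invariant subspaces are $\{0\}$ and the whole space. The \emph{lifted set} is $\{E_{ij}\otimes A_\sigma\colon i\cdot\sigma=j\}$, where the $E_{ij}$ are the $p\times p$ matrix units.

\begin{lemma}\label{lem-irr}
Let $X\in K_\lambda$ be nonzero. For every transition $(i,\sigma,j)$,
\begin{equation}\label{e-ker}
A_\sigma\ker X_j\subset\ker X_i .
\end{equation}
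If $\A$ is irreducible, then $\sum_jX_j\succ0$. If the lifted set is irreducible, then $X\succ0$.
\end{lemma}

\begin{proof}
The inclusion follows from $0\preceq A_\sigma^\top X_iA_\sigma\preceq\lambda X_j$. It shows that $\bigcap_j\ker X_j$ is invariant under $\A$ and that $\bigoplus_j\ker X_j$ is invariant under the lifted set. Both subspaces are proper since $X\neq0$.
\end{proof}

\section{Selecting minimal upper bounds in the L\"owner order}\label{sec-mub}

Let $\Qs\subset\Sn$ be finite and nonempty, and let $\bigvee\Qs$ denote the set of its minimal upper bounds. We shall select an element of this set below a prescribed matrix. The following lemma is not new. The minimality criterion behind it is due to Stott~\cite{Stott,Thesis}, and finite constructions appear in~\cite{HJPW} and~\cite[Theorem~4.14]{GK}. We include a proof to show that only linear algebra is involved.

\begin{lemma}\label{lem-ceil}
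If $S$ is an upper bound of $\Qs$, then at most $n$ rank one corrections of $S$ produce a matrix $Z\in\bigvee\Qs$ with $Z\preceq S$.
\end{lemma}

\begin{proof}
Put $R_Q=S-Q\succeq0$ and $V=\bigcap_{Q\in\Qs}\im R_Q$. If $W\succeq0$ and $S-W$ is an upper bound, then $W\preceq R_Q$ for all $Q$, so $\im W\subset V$. Hence $S$ is minimal if $V=\{0\}$.

Otherwise, take $w\in V\setminus\{0\}$ and $t=1/\max_Qw^\top R_Q^+w$, where $R^+$ is the pseudo-inverse of $R$. The Cauchy--Schwarz inequality $(w^\top z)^2\leq(w^\top R_Q^+w)(z^\top R_Qz)$ shows that $S-tww^\top$ is an upper bound. Moreover, $\im(R_Q-tww^\top)\subset\im R_Q$. For a maximizing $Q$, the vector $R_Q^+w$ lies in the kernel of $R_Q-tww^\top$ and is not orthogonal to $w$, so $w$ is not in the image of this matrix. Replacing $S$ by $S-tww^\top$ therefore decreases $\dim V$.
\end{proof}

Two fixed selections are used in~\cite{GS}. The \emph{trace selection} of two matrices is $P\sqcup_{\tr}Q=(P+Q+|P-Q|)/2$, where $|M|=(M^2)^{1/2}$. The \emph{minimum volume selection} $\sqcup_{\det}\Qs$, studied in~\cite{ACM}, is defined when the matrices of $\Qs$ are positive semidefinite with a positive definite sum. It is the unique upper bound of least determinant, and it represents the L\"owner ellipsoid of the symmetric convex body with support function $\max_Q(z^\top Qz)^{1/2}$. We use four standard properties of $Z=\sqcup_{\det}\Qs$.
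\begin{enumerate}
\item[(V1)] If $G$ is invertible, then $\sqcup_{\det}\{G^\top QG\colon Q\in\Qs\}=G^\top ZG$.
\item[(V2)] We have $z^\top Zz\leq n\max_Qz^\top Qz$ for all $z\in\R^n$.
\item[(V3)] The matrix $Z$ depends continuously on the matrices of $\Qs$.
\item[(V4)] If $y_1,\dots,y_n$ is a basis, then $\sqcup_{\det}\{y_ky_k^\top\}_k=\sum_ky_ky_k^\top$.
\end{enumerate}
Property (V1) follows from uniqueness, and (V2) is John's theorem~\cite{John}. For (V3), let $\Qs^k\to\Qs$. The matrices $\sqcup_{\det}\Qs^k$ are bounded by (V2). Each limit point is an upper bound of $\Qs$ of determinant at most $\det(Z+\delta I_n)$ for every $\delta>0$, so it equals $Z$. For (V4), we may assume by (V1) that the basis is canonical. The inverse of an upper bound then has diagonal entries at most $1$, hence determinant at most $1$ by Hadamard's inequality.

\section{The least eigenvalue of a tropical Kraus map}\label{sec-kraus}

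\subsection{Definitions}

For $X\in(\Snp)^p$, let
\[
U(X)=\{Z\in(\Snp)^p\colon Q_e(X)\preceq Z_j\text{ for all transitions }e=(i,\sigma,j)\}.
\]
The tropical Kraus map of~\cite{GS} sends $X$ to the set $T(X)$ of minimal elements of $U(X)$. Thus $Z\in T(X)$ means that
\[
Z_j\in\bigvee\{A_\sigma^\top X_iA_\sigma\colon i\cdot\sigma=j\}\qquad\text{for all }j\in\W,
\]
with $Z_j=0$ if no transition ends at $j$. An \emph{eigenvector} with \emph{eigenvalue} $\lambda$ is a nonzero $X\in(\Snp)^p$ such that $\lambda X\in T(X)$.

Note that $X\in K_\lambda$ if and only if $\lambda X\in U(X)$. The next lemma is the step used in both the existence proof and the iteration.

\begin{lemma}\label{lem-step}
Let $\lambda>0$ and $X\in K_\lambda$. There is $X'\preceq X$ such that $\lambda X'\in T(X)$. Every such $X'$ belongs to $K_\lambda$.
\end{lemma}

\begin{proof}
For existence, apply Lemma~\ref{lem-ceil} to $S=\lambda X_j$ at each state with an incoming transition. Since $X'\preceq X$, we have $\lambda X'\in U(X)\subset U(X')$.
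\end{proof}

\subsection{Existence of an eigenvector without relaxation gap}

Define
\begin{equation}\label{e-cw}
\lambda_*=\min\{\lambda\geq0\colon K_\lambda\neq\{0\}\}.
\end{equation}
The set in~\eqref{e-cw} contains $\Lambda(X)$ for every $X\succ0$, so $\lambda_*\leq\lmi$. The minimum is attained because $\{X\succeq0\colon\tr X=1\}$ is compact.

\begin{theorem}\label{th-main}
For every set $\A$ and every transition map, $\lambda_*$ is the least eigenvalue of $T$. More precisely, for every nonzero $X^0\in K_{\lambda_*}$, there is an eigenvector $X\preceq X^0$ with eigenvalue $\lambda_*$. Moreover:
\begin{enumerate}
\item[(i)] if $\A$ is irreducible, then $v_X$ is a norm and $\rho(\A)^2\leq\lambda_*\leq\lmi$;
\item[(ii)] if the lifted set is irreducible, then $X$ is positive definite and $\lambda_*=\lmi$.
\end{enumerate}
\end{theorem}

\begin{proof}
An eigenvector with eigenvalue $\lambda$ is a nonzero element of $K_\lambda$, so every eigenvalue is at least $\lambda_*$. Fix a nonzero $X^0\in K_{\lambda_*}$. If $\lambda_*=0$, then $T(X^0)=\{0\}$ and we take $X=X^0$. Suppose that $\lambda_*>0$.

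We first construct a linear form which cannot decrease under the step of Lemma~\ref{lem-step}. Let $\F_j$ be the space of symmetric matrices vanishing on $\ker X_j^0$, and let $\F=\prod_j\F_j$. By~\eqref{e-ker}, $Q_e$ maps $\F$ into $\F_j$ for every transition $e=(i,\sigma,j)$. Hence we have a linear map
\[
\F\longrightarrow\F\times\prod_{e=(i,\sigma,j)}\F_j,\qquad
X\longmapsto\big(X,(\lambda_*X_j-Q_e(X))_e\big).
\]
The positive semidefinite elements of the target space form a self-dual cone. Its interior consists of the elements whose components are positive definite on the corresponding spaces $\im X_j^0$. If some $X$ were mapped into this interior, it would be a nonzero element of $K_{\lambda_*-\delta}$ for small $\delta>0$, contradicting~\eqref{e-cw}. By the separation theorem, there is a nonzero element $(M,(Y_e)_e)$ of the cone which is orthogonal to the range of the map. Let $C_j$ be the sum of the $Y_e$ over the transitions ending at $j$. Orthogonality reads
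\[
\sum_e\langle Y_e,Q_e(X)\rangle=\lambda_*\langle C,X\rangle+\langle M,X\rangle
\qquad\text{for all }X\in\F .
\]
If all the $Y_e$ were zero, $M$ would be zero too. So $C$ is a nonzero positive semidefinite element of $\F$, and $\langle C,X^0\rangle>0$. Every $X$ with $0\preceq X\preceq X^0$ lies in $\F$. For such $X$ and every $Z\in U(X)$, we get
\begin{equation}\label{e-dual}
\langle C,Z\rangle=\sum_{e=(i,\sigma,j)}\langle Y_e,Z_j\rangle\geq\sum_e\langle Y_e,Q_e(X)\rangle\geq\lambda_*\langle C,X\rangle .
\end{equation}

Now consider
\[
\mathcal K=\{X\in K_{\lambda_*}\colon X\preceq X^0,\ \langle C,X\rangle=\langle C,X^0\rangle\}.
\]
This set is compact, contains $X^0$ and does not contain $0$. Let $X$ minimize the trace over $\mathcal K$. Lemma~\ref{lem-step} gives $X'\in K_{\lambda_*}$ with $X'\preceq X$ and $\lambda_*X'\in T(X)$. By~\eqref{e-dual}, $\langle C,X'\rangle\geq\langle C,X\rangle$, and the reverse inequality follows from $X'\preceq X$. So $X'\in\mathcal K$, and $\tr X'\geq\tr X$. Together with $X'\preceq X$, this forces $X'=X$. Thus $\lambda_*X\in T(X)$.

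Assertion (i) follows from Lemma~\ref{lem-irr}. Under the assumption of (ii), the same lemma gives $X\succ0$, so that $\lmi\leq\Lambda(X)\leq\lambda_*$.
\end{proof}

We call the eigenvectors with eigenvalue $\lambda_*$ \emph{optimal}.

\begin{remark}
Since $\langle C,X^0-X\rangle=0$, the matrices $X_j$ and $X_j^0$ agree on $\im C_j$. These subspaces play the role of critical nodes in the max-plus spectral theorem~\cite{BCOQ}, which concerns the case $n=1$. The $Y_e$ are dual variables of the LMI problem. Such variables are used in~\cite{LPJ} to certify instability.
\end{remark}

By Theorem~\ref{th-main}, every upper estimate of the LMI bound applies to an eigenvalue of $T$. This gives the following counterpart, for matrices of arbitrary signs, of the convergent hierarchy of~\cite{GS2}.

\begin{corollary}\label{cor-db}
If $\A$ is irreducible, the least eigenvalue of the tropical Kraus map on $D_d$ satisfies
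\[
\rho(\A)^2\leq\lambda_*\leq n^{1/(d+1)}\rho(\A)^2 .
\]
\end{corollary}

\begin{proof}
It suffices to bound $\lmi$, for which we recall the argument of~\cite[Section~6]{AJPR}. Let $\varrho>\rho(\A)$. There is a norm $v$ with $v(A_\sigma z)\leq\varrho v(z)$~\cite{RS}, and John's theorem gives $P\succ0$ with $v(z)^2\leq z^\top Pz\leq nv(z)^2$. Put $\mu=n^{1/(d+1)}\varrho^2$, so that $A_s^\top PA_s\preceq\mu^{d+1}P$ for all words $s$ of length $d+1$. Let $X_w=\sum_s\mu^{-|s|}A_s^\top PA_s$, where $s$ ranges over the suffixes of $w$ of length $0,\dots,d$. Then $X\succ0$ and
\[
\mu^{-1}A_\sigma^\top X_wA_\sigma=X_{w\cdot\sigma}-P+\mu^{-d-1}A_{w\sigma}^\top PA_{w\sigma}\preceq X_{w\cdot\sigma}.
\]
Hence $\lmi\leq\mu$, and we let $\varrho$ tend to $\rho(\A)$.
\end{proof}

\subsection{Computation by a restarted Mann iteration}\label{sec-mann}

In this subsection and the next, we assume that the matrices $A_\sigma$ are not all zero. For $\eps>0$, we say that $X\succ0$ is an \emph{$\eps$-eigenvector} with value $\lambda$ if
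\[
e^{-\eps}\lambda X\preceq Z\preceq\lambda X\qquad\text{for some }Z\in T(X).
\]
The second inequality is exact, so it certifies that $\rho(\A)^2\leq\lambda$.

The scheme below is a power iteration in which the upper bound is selected below the current iterate. It is restarted from a mean of the iterates, in the spirit of~\cite{Mann}. Its input is a tuple $X\succ0$.

\begin{enumerate}
\item[1.] Put $X^0=X$ and $\lambda=\Lambda(X)$.
\item[2.] For $k=0,1,\dots$, compute by Lemma~\ref{lem-step} a tuple $X^{k+1}\preceq X^k$ such that $\lambda X^{k+1}\in T(X^k)$.
\begin{enumerate}
\item[(a)] If $X^{k+1}\succeq e^{-\eps}X^k$, return $X^k$ and $\lambda$.
\item[(b)] Otherwise, if $X^{k+1}\preceq X^0/2$, put $X=(X^0+\dots+X^k)/(k+1)$ and go back to~1.
\end{enumerate}
\end{enumerate}

A \emph{step} is one application of Lemma~\ref{lem-step}, and a \emph{round} is one execution of item~2.

\begin{theorem}\label{th-mann}
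Suppose that the lifted set is irreducible. Let $X\succ0$ be any input and $\lambda_0=\Lambda(X)$. The diameter $D$ of $K_{\lambda_0}\setminus\{0\}$ in Hilbert's metric is finite. With
\[
L=1+\frac{np\,(D+\log2)}{\eps},
\]
the scheme stops after at most $L\big(1+2L\log(\lambda_0/\lambda_*)\big)$ steps. It returns an $\eps$-eigenvector with value $\lambda\in[\lambda_*,\lambda_0]$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-irr}, the elements of $K_{\lambda_0}$ of trace one form a compact set of positive definite tuples, so $D<\infty$. The same lemma gives $K_0=\{0\}$, because some $A_\sigma$ is nonzero. Hence $\lambda_*>0$, and $0\notin T(Y)$ for $Y\neq0$.

Consider a round in which $\lambda\leq\lambda_0$. By Lemma~\ref{lem-step}, its iterates are nonzero elements of $K_\lambda\subset K_{\lambda_0}$, so they are positive definite. Suppose that both tests fail at the indices $0,\dots,k-1$. At each such index $l$, the eigenvalues of $(X^l)^{-1}X^{l+1}$ are at most $1$, and one of them is less than $e^{-\eps}$. Thus
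\[
\det X^k\leq e^{-k\eps}\det X^0 .
\]
On the other hand, $X^k\not\preceq X^0/2$ and $d_H(X^0,X^k)\leq D$, so $X^k\succeq e^{-D}X^0/2$. Comparing determinants gives $k\eps\leq np(D+\log2)$. Therefore the round has at most $L$ steps.

Suppose that the round ends with a restart after $s\leq L$ steps, and put $S=\sum_{l<s}X^l$. Summing the relations $\lambda X^{l+1}\in U(X^l)$ gives $\lambda(S-X^0+X^s)\in U(S)$. Since $X^s\preceq X^0/2$ and $S\preceq sX^0$, we have
\[
S-X^0+X^s\preceq\Big(1-\frac1{2s}\Big)S .
\]
Hence the next round uses the value $\Lambda(S)\leq e^{-1/(2L)}\lambda$. As this value is never below $\lambda_*$, there are at most $2L\log(\lambda_0/\lambda_*)$ restarts. Finally, the output is an $\eps$-eigenvector by test (a), with $Z=\lambda X^{k+1}$.
\end{proof}

\subsection{A nearly optimal initialization}\label{sec-init}

The scheme never increases $\lambda$, so it remains to find an input for which $\Lambda(X)$ is close to $\lambda_*$. We do so by steepest descent, in Thompson's metric, on a smooth approximation of $\log\Lambda$. The tools are known. Geodesic convexity and penalties on $X$ and $X^{-1}$ are used in operator scaling~\cite{AGLOW,BFGOWW}, and the convexity of condition numbers for unitarily invariant norms is treated in~\cite{DET}. The matrix sign step on positive definite matrices appears in~\cite{iMuon}, and the analysis of descent on a smoothed maximum follows~\cite{KLOS}.

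Fix $0<\eps\leq1$ and $r\geq\eps$, and put
\[
N=n(m+2)p,\qquad q=\lceil2\eps^{-1}\log N\rceil,\qquad\theta=e^{-3r/2}\Lambda(\Id).
\]
Regard each transition $e=(i,\sigma,j)$ as an arc from $i$ to $j$ carrying the matrix $A_e=A_\sigma$. Add a state $o$ and, for each $j\in\W$, an arc from $o$ to $j$ and an arc from $j$ to $o$, both carrying the matrix $\sqrt\theta\,I_n$. Write $X_j=G_j^\top G_j$ with $G_j$ invertible, and fix $G_o=I_n$. For an arc $e$ from $i$ to $j$, let $B_e=G_iA_eG_j^{-1}$. Define, for $j\in\W$,
\[
F=\sum_e\tr\big[(B_e^\top B_e)^q\big],\qquad
\Gamma_j=\frac1F\Big(\sum_{e\text{ from }j}(B_eB_e^\top)^q-\sum_{e\text{ to }j}(B_e^\top B_e)^q\Big),
\]
and let $\gamma=\sum_{j\in\W}\tr|\Gamma_j|$. Starting from $G_j=I_n$, we repeat the simultaneous update
\begin{equation}\label{e-desc}
G_j\longleftarrow\exp\Big(-\frac{\gamma}{8q}\sign\Gamma_j\Big)G_j,\qquad j\in\W,
\end{equation}
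where $\sign$ acts on the eigenvalues. An update takes $O(mp)$ products, inversions and spectral decompositions of $n\times n$ matrices.

\begin{theorem}\label{th-init}
Let $\lambda_r=\min\{\Lambda(X)\colon X\succ0,\ d_H(\Id,X)\leq r\}$. After any number $k\geq300\,r^2\eps^{-2}\log N$ of updates~\eqref{e-desc}, the tuple $X=(G_j^\top G_j)_{j\in\W}$ satisfies $\Lambda(X)\leq e^\eps\lambda_r$.
\end{theorem}

\begin{proof}
The singular values of the $B_e$ depend only on $X$, and there are $N$ of them. Put $f(X)=q^{-1}\log F$ and
\[
\mu(X)=\max_e\|B_e\|^2=\max\big(\Lambda(X),\,\theta e^{d_T(\Id,X)}\big).
\]
By the choice of $q$,
\begin{equation}\label{e-soft}
\log\mu(X)\leq f(X)\leq\log\mu(X)+\eps/2 .
\end{equation}

We first study $f$ along geodesics. Let $H\in(\Sn)^p$ with $\|H\|\leq h$, put $H_o=0$, and let $\phi(t)=f\big((G_j^\top e^{tH_j}G_j)_j\big)$. Let $B,H',H''$ be the block diagonal matrices whose blocks, for an arc $e$ from $i$ to $j$, are $B_e,H_i,H_j$. Then
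\[
\phi(t)=2\log\|B(t)\|_{2q},\qquad B(t)=e^{tH'/2}Be^{-tH''/2},
\]
where $\|\cdot\|_{2q}$ is the Schatten norm. The function $B(\cdot)$ is entire, and $\|B(z)\|_{2q}$ depends only on the real part of $z$. By the three lines theorem, $\phi$ is convex. Differentiation gives $\phi'(0)=\langle\Gamma,H\rangle$.

Next, $F(t)=\|B(t)\|_{2q}^{2q}=\tr[(B^\top e^{tH'}Be^{-tH''})^q]$ contains $2q$ exponentials. So $F''(0)$ is a sum of $4q^2$ traces, each of a product of $2q$ factors $B$ or $B^\top$ and of two factors of norm at most $h$. By H\"older's inequality, each trace is at most $h^2F(0)$. Hence $\phi''(0)\leq F''(0)/(qF(0))\leq4qh^2$. Replacing $B$ by $B(t)$ gives $\phi''(t)\leq4qh^2$ for all $t$.

Let $X^k$ be the iterates and $\gamma_k$ the corresponding values of $\gamma$. The update~\eqref{e-desc} corresponds to $t=1$ and $H=-h\sign\Gamma$ with $h=\gamma_k/(4q)$. Therefore
\begin{equation}\label{e-drop}
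f(X^{k+1})\leq f(X^k)-h\gamma_k+2qh^2=f(X^k)-\frac{\gamma_k^2}{8q}.
\end{equation}
For any $Y\succ0$, the convexity of $\phi$ with $H_j=\log(G_j^{-\top}Y_jG_j^{-1})$ gives
\begin{equation}\label{e-gap}
f(X^k)-f(Y)\leq\gamma_k\,d_T(X^k,Y).
\end{equation}

Choose $Y$ with $\Lambda(Y)=\lambda_r$, scaled so that $e^{-r/2}\Id\preceq Y\preceq e^{r/2}\Id$. Then $\Lambda(\Id)\leq e^r\lambda_r$, so $\theta e^{r/2}\leq\lambda_r$ and $\mu(Y)=\lambda_r$. By~\eqref{e-soft} and~\eqref{e-drop},
\[
\theta e^{d_T(\Id,X^k)}\leq e^{f(X^k)}\leq e^{f(\Id)}\leq e^{\eps/2}\Lambda(\Id).
\]
Thus $d_T(\Id,X^k)\leq(3r+\eps)/2\leq2r$, and $d_T(X^k,Y)\leq5r/2$.

The sequence $\delta_k=f(X^k)-f(Y)$ is nonincreasing. When $\delta_k>0$, the inequalities~\eqref{e-drop} and~\eqref{e-gap} give $\delta_{k+1}\leq\delta_k-\delta_k^2/(50qr^2)$. If also $\delta_{k+1}>0$, this implies $1/\delta_{k+1}\geq1/\delta_k+1/(50qr^2)$. It follows that $\delta_k\leq50qr^2/k$ for all $k\geq1$. As $N\geq3$ and $\eps\leq1$, we have $q\leq3\eps^{-1}\log N$, so $\delta_k\leq\eps/2$ for the stated values of $k$. By~\eqref{e-soft},
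\[
\log\Lambda(X^k)\leq f(Y)+\eps/2\leq\log\lambda_r+\eps . \qedhere
\]
\end{proof}

\begin{corollary}\label{cor-algo}
Suppose that the lifted set is irreducible. Let $0<\eps\leq1$, and let $r\geq\max(\eps,d_H(\Id,X^*))$ for some optimal eigenvector $X^*$. Perform $\lceil300\,r^2\eps^{-2}\log N\rceil$ updates~\eqref{e-desc}, and use the result as the input of the scheme of Section~\ref{sec-mann}. The output is an $\eps$-eigenvector with a value $\lambda$ such that
\[
\lmi\leq\lambda\leq e^\eps\lmi .
\]
The second phase takes $O\big((np)^2(1+D_*)^2/\eps\big)$ steps, where $D_*$ is the diameter of $K_{3\lambda_*}\setminus\{0\}$ in Hilbert's metric.
\end{corollary}

\begin{proof}
By Theorem~\ref{th-main}, $\lambda_r=\lambda_*=\lmi$. By Theorem~\ref{th-init}, we may apply Theorem~\ref{th-mann} with $\log(\lambda_0/\lambda_*)\leq\eps$ and $D\leq D_*$.
\end{proof}

If no bound $r$ is known, the choice $r=1/\eps$ satisfies the assumption for all small enough $\eps$. The returned values then converge to $\lmi$ as $\eps\to0$.

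\subsection{The Riccati variant}

For switched linear quadratic control, the congruences are replaced in~\cite{GS} by Riccati flows over a time step $\tau$, and local convergence is obtained there when these flows contract strongly enough. Selecting below the current point needs only monotonicity and an invariant interval.

Let $0<\alpha<\beta$ and $\mathcal I=\{P\in\Sn\colon\alpha I_n\preceq P\preceq\beta I_n\}$. Given maps $R_\sigma\colon\mathcal I\to\mathcal I$, put $M_j(X)=\bigvee\{R_\sigma(X_i)\colon i\cdot\sigma=j\}$.

\begin{proposition}\label{prop-ricc}
Suppose that the maps $R_\sigma$ are continuous and order preserving, and that every state has an incoming transition. Then there is $X\in\mathcal I^p$ with $X\in M(X)$. Moreover, starting from $X^0=\beta\Id$, one can choose $X^{k+1}\in M(X^k)$ with $X^{k+1}\preceq X^k$ for all $k$. For every such sequence and every $\eps>0$, we have $X^{k+1}\succeq e^{-\eps}X^k$ for some $k\leq np\,\eps^{-1}\log(\beta/\alpha)$.
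\end{proposition}

\begin{proof}
The set $\mathcal K=\{X\in\mathcal I^p\colon R_\sigma(X_i)\preceq X_{i\cdot\sigma}\text{ for all }i,\sigma\}$ is compact and contains $\beta\Id$. For $X\in\mathcal K$, Lemma~\ref{lem-ceil} gives $X'\in M(X)$ with $X'\preceq X$. Any such $X'$ lies in $\mathcal I^p$, and in $\mathcal K$ by monotonicity. Hence a minimizer of the trace over $\mathcal K$ is a fixed point. Along the sequence, the determinant stays in $[\alpha^{np},\beta^{np}]$, and it is divided by more than $e^\eps$ whenever $X^{k+1}\not\succeq e^{-\eps}X^k$.
\end{proof}

\begin{remark}
It is asked in~\cite[Section~4.3]{GS} whether some selection of minimal upper bounds preserves $\mathcal I$ and is Lipschitz in Thompson's metric. For $n\geq2$, a selection preserving $\mathcal I$ cannot even be continuous. Indeed, let $P_u=\beta I_n-(\beta-\alpha)uu^\top\in\mathcal I$ for unit vectors $u$. If $u,u'$ are not parallel and $P_u,P_{u'}\preceq Z\preceq\beta I_n$, then $\im(\beta I_n-Z)\subset\R u\cap\R u'$, so $Z=\beta I_n$. For $u'=u$, however, the only minimal upper bound is $P_u$.
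\end{remark}

\section{Comparison with fixed selections}\label{sec-comp}

Let $T^{\det}$ and $T^{\tr}$ be the single-valued maps obtained from $T$ by using $\sqcup_{\det}$ or $\sqcup_{\tr}$ at every state. We call $\lambda$ a \emph{minimum volume eigenvalue} if $T^{\det}(X)$ is defined and equal to $\lambda X$ for some $X\succ0$. These are the eigenvalues provided by~\cite[Theorem~4]{GS}.

\subsection{The relaxation gap of the minimum volume selection}

\begin{lemma}\label{lem-const}
Let $d\geq1$. Suppose that a family $(P_w)_{w\in\Sigma^d}$ and a map $\Psi$ satisfy $P_{u\sigma}=\Psi((P_{au})_{a\in\Sigma})$ for all $u\in\Sigma^{d-1}$ and $\sigma\in\Sigma$. Then $P_w$ does not depend on $w$.
\end{lemma}

\begin{proof}
If $P_w$ depends only on the first $k\geq1$ letters of $w$, the equation shows that it depends only on the first $k-1$ letters. We start from $k=d$.
\end{proof}

\begin{theorem}\label{th-gap}
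\begin{enumerate}
\item[(i)] On any graph, every minimum volume eigenvalue is at most $n\rho(\A)^2$.
\item[(ii)] If all the $A_\sigma$ are invertible, the set of minimum volume eigenvalues on $D_d$ does not depend on $d\geq0$.
\item[(iii)] For all $n\geq2$ and $\eta>0$, there is an irreducible set of $n$ invertible $n\times n$ matrices such that, on every graph $D_d$, all minimum volume eigenvalues exceed $n-\eta$, whereas $\rho(\A)^2\leq\lambda_*\leq1+\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $T^{\det}(X)=\lambda X$, then (V2) gives $\lambda v_X(z)^2\leq n\max_\sigma v_X(A_\sigma z)^2$ for all $z$. By iteration, for every $k$ there is $w\in\Sigma^k$ with $v_X(A_wz)^2\geq(\lambda/n)^kv_X(z)^2$. Hence $\rho(\A)^2\geq\lambda/n$.

(ii) Let $d\geq1$ and write $X_w=A_w^\top P_wA_w$. For a transition $e=(au,\sigma,u\sigma)$, we have $Q_e(X)=A_{u\sigma}^\top(A_a^\top P_{au}A_a)A_{u\sigma}$. By (V1), the equation $T^{\det}(X)=\lambda X$ is equivalent to
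\[
\lambda P_{u\sigma}=\sqcup_{\det}\{A_a^\top P_{au}A_a\colon a\in\Sigma\}\qquad\text{for all }u,\sigma .
\]
Here $\lambda>0$, so every solution is constant by Lemma~\ref{lem-const}. The constant solutions are exactly the eigenvectors on $D_0$.

(iii) Let $b_1,\dots,b_n$ be the canonical basis, $\one=\sum_\sigma b_\sigma$, and $\bar A_\sigma=\one b_\sigma^\top$, so that
\[
\bar A_\sigma^\top X\bar A_\sigma=(\one^\top X\one)\,b_\sigma b_\sigma^\top .
\]
The $n$-tuples of invertible matrices which generate the full matrix algebra form a nonempty Zariski open set. So there are irreducible sets $\A^k$ of invertible matrices converging to $\bar\A=\{\bar A_\sigma\}_\sigma$.

For $\bar\A$ on $D_0$, the matrix $P=(\one\one^\top+\eta I_n)^{-1}$ satisfies
\[
\Lambda(P)=(\one^\top P\one)\max_\sigma(P^{-1})_{\sigma\sigma}=\frac{n(1+\eta)}{n+\eta}<1+\eta .
\]
The strict inequality persists for $\A^k$ when $k$ is large. Placing $P$ at every state gives $\rho(\A^k)^2\leq\lambda_*\leq1+\eta$ on every graph, by Theorem~\ref{th-main}.

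By (ii), it remains to prove that any choice of minimum volume eigenvalues $\lambda_k$ of $\A^k$ on $D_0$ converges to $n$. Let $X^k$ be corresponding eigenvectors of trace one. By (i), the sequence $(\lambda_k,X^k)$ is bounded. Let $(\lambda,X)$ be a limit point. Since $\sqrt{\lambda_k}$ is at least the spectral radius of $A_1^k$, which tends to $1$, we have $\lambda\geq1$. Put $\beta=\one^\top X\one$. Passing to the limit in (V2) gives $\lambda z^\top Xz\leq n\beta\max_\sigma z_\sigma^2$, so $\beta>0$. Now (V3) and (V4) yield $\lambda X=\beta I_n$. Evaluating at $\one$ gives $\lambda\beta=n\beta$, so $\lambda=n$.
\end{proof}

Invertibility in (ii) is forced by the assumption of~\cite{GS}, as the next proposition shows. Thus, whenever the existence theorem of~\cite{GS} applies on a De Bruijn graph, its eigenvalues are already obtained with a single quadratic form. The proposition also tells when Corollary~\ref{cor-algo} applies on these graphs.

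\begin{proposition}
Let $d\geq1$ and $m\geq2$. The lifted set on $D_d$ is irreducible if and only if $\A$ is irreducible and all the $A_\sigma$ are invertible.
\end{proposition}

\begin{proof}
If $V$ is invariant under $\A$, then $\R^p\otimes V$ is invariant under the lifted set. If $A_\sigma z=0$ with $z\neq0$, then the vector $z$, placed at a state ending with $\sigma$, is annihilated by all lifted matrices. Hence both conditions are necessary.

Conversely, assume them, and let $V$ be invariant under the lifted set. Each state $j$ lies on a cycle, so some product of lifted matrices is $E_{jj}\otimes B$ with $B$ invertible. By the Cayley--Hamilton theorem, $V$ is invariant under $E_{jj}\otimes I_n$. So $V=\bigoplus_jV_j$, with $A_\sigma V_j\subset V_i$ for every transition $(i,\sigma,j)$. As $D_d$ is strongly connected, the $V_j$ have the same dimension and these inclusions are equalities. The spaces $P_w=A_wV_w$ then satisfy $P_{au}=A_aP_{u\sigma}$. By Lemma~\ref{lem-const}, they are all equal to one space, which is invariant under $\A$ and is therefore $\{0\}$ or $\R^n$.
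\end{proof}

\subsection{Non-convergence of the Krasnoselskii--Mann iteration}

The iteration of~\cite[Section~4.3]{GS} is $X^{k+1}=\widehat T(X^k)$, where
\[
\widehat T(X)=\frac12\Big(X+\frac{T^{\mathrm{sel}}(X)}{\tr T^{\mathrm{sel}}(X)}\Big),\qquad X\succ0,\quad\tr X=1,
\]
and $T^{\mathrm{sel}}$ is given by a fixed selection. We take $n=2$ and $p=1$.

\begin{theorem}\label{th-cycle}
\begin{enumerate}
\item[(i)] With $T^{\mathrm{sel}}=T^{\det}$, there are a nonempty open set of irreducible triples of invertible matrices and a nonempty open set of initial points for which the iteration does not converge.
\item[(ii)] With $T^{\mathrm{sel}}=T^{\tr}$, there is an irreducible pair of matrices for which the iteration fails to converge from almost every initial point.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J=\diag(1,-1)$. The only invariant lines of a rank one matrix $xy^\top$ are $\R x$ and $y^\perp$, from which one checks that both sets below are irreducible.

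(i) Consider
\[
A_1=\begin{pmatrix}12&1\\-12&-1\end{pmatrix},\qquad
A_2=\begin{pmatrix}12&-1\\12&-1\end{pmatrix},\qquad
A_3=\begin{pmatrix}0&35/2\\0&0\end{pmatrix}.
\]
Since $JA_1J=A_2$ and $JA_3J=-A_3$, we have $\widehat T(JXJ)=J\widehat T(X)J$. We use the coordinates
\[
X(a,h)=\frac1{73}\begin{pmatrix}a&-h\\-h&73-a\end{pmatrix}.
\]
Then $Q_\sigma=A_\sigma^\top XA_\sigma=\beta_\sigma y_\sigma y_\sigma^\top/73$, where $y_1=(12,1)^\top$, $y_3=(0,1)^\top$, $y_2=y_1-2y_3$, and
\[
\beta_1=73+2h,\qquad\beta_2=73-2h,\qquad\beta_3=1225a/4 .
\]
The inequality $Q_2\preceq Q_1+Q_3$ is equivalent to $\beta_2(1/\beta_1+4/\beta_3)\leq1$. At $(a,h)=(36,1)$, we have $(\beta_1,\beta_2,\beta_3)=(75,71,11025)$, and the left side is $10721/11025<1$. Near this point, (V4) therefore gives $T^{\det}(X)=Q_1+Q_3$. So the map $\psi(X)=J\widehat T(X)J$ reads
\[
\psi(a,h)=\tfrac12(a+12s,\;s-h),\qquad s=\frac{876\,\beta_1}{145\beta_1+\beta_3}.
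\]
At $(36,1)$ we find $s=3$, so this point is fixed by $\psi$. In other words, $\widehat T$ exchanges $X(36,1)$ and $X(36,-1)$. The Jacobian matrix of $\psi$ at this point is
\[
\frac12\begin{pmatrix}1-\kappa&24\kappa/25\\-\kappa/12&2\kappa/25-1\end{pmatrix},\qquad\kappa=\frac{147}{292},
\]
and its absolute row sums are less than $1$. Hence $\psi$ maps a small closed square $\mathcal B$ centered at $(36,1)$ into its interior. Thus $\widehat T$ maps each of the disjoint compact sets $\mathcal B$ and $J\mathcal BJ$ into the interior of the other, and no orbit starting in $\mathcal B$ converges. By (V3), this persists for all nearby triples. These are irreducible, and the invertible ones form a nonempty open set.

(ii) Let $t=36$, $A_1=(1,-6)^\top(t,1)$ and $A_2=JA_1J$. Let $X=\begin{psmallmatrix}a&h\\h&b\end{psmallmatrix}\succeq0$ with $a+b=1$. Put $\beta=a+36b$ and $g=-12h/\beta\in[-1,1]$. Then
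\[
Z=T^{\tr}(X)=\beta\begin{pmatrix}t^2&gt\\gt&1\end{pmatrix}+\beta|K|,\qquad
K=\begin{pmatrix}gt^2&t\\t&g\end{pmatrix}.
\]
Since $\det K\leq0$, we have $|K|=((\tr K)K-2(\det K)I_n)/\omega$, where
\[
\omega=\sqrt{(\tr K)^2-4\det K}=\sqrt{4t^2+g^2(t^2-1)^2}>0 .
\]
Hence $\widehat T$ extends continuously to all positive semidefinite matrices of trace one, and it is real analytic on the positive definite ones. The off-diagonal entry of $\widehat T(X)$ is
\[
\frac{1-c(X)}2\,h,\qquad c(X)=\frac{12t}{\tr Z}\Big(1+\frac{t^2+1}{\omega}\Big)>0 .
\]
So a fixed point has $h=0$. In that case $Z=\beta(t+1)\diag(t,1)$, and the unique fixed point is $\bar X=\diag(36,1)/37$. There, $\omega=72$ and $\tr Z=72\cdot37$, so $c(\bar X)=37/12$ and $(1-c(\bar X))/2=-25/24$.

A convergent orbit tends to $\bar X$. Near $\bar X$, each step multiplies $|h|$ by a factor greater than $1$. So the off-diagonal entry $h_k$ of $X^k$ must vanish for some $k$. But $h_k$ is a real analytic function of the initial point on a connected open set, and it is not identically zero, since $\partial h_k/\partial h_0=(-25/24)^k$ at $\bar X$. The union of the zero sets of the $h_k$ therefore has measure zero.
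\end{proof}

\section{CONCLUDING REMARKS}

The relaxation gap of the tropical Kraus method comes from the selection of upper bounds. Under the irreducibility assumption of~\cite{GS}, the multivalued eigenproblem attains the LMI bound, and this bound can be approached by elementary matrix operations. The minimum volume selection, by contrast, can lose a factor arbitrarily close to $n$ on every De Bruijn graph.

Our results have several limitations. The scheme returns approximate eigenvectors, and we do not prove that they converge to an exact eigenvector as $\eps\to0$. The bounds count steps in exact arithmetic and involve the quantities $r$ and $D$, which depend on the instance and may grow with the order of the graph. We report no numerical experiments, so we make no claim about practical speed relative to~\cite{GS}. Finally, the trace selection used in the experiments of~\cite{GS} is not invariant under congruence, so Theorem~\ref{th-gap} does not apply to it. We leave open whether its least eigenvalues on De Bruijn graphs converge to $\rho(\A)^2$.

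\end{document}
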